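\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{as}{Assumption}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\def\Ot{\widetilde O}
\def\et{\widetilde\eta}
\def\st{\widetilde\sigma}
\def\Dh{\widehat\Delta}
\def\Ec{{\cal E}}
\def\Nc{{\cal N}}
\def\Dc{{\cal D}}
\def\Zc{{\cal Z}}
\def\x{{\mathbf x}}
\def\Var{{\rm Var}}

\begin{document}

\title{On Prediction Errors Conditional on Their Own Estimates:\\ Sharp Limits in Mixed Models for Small Area Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With $m$ small areas, the mean squared error of an empirical Bayes predictor, given the data of its own area, can be estimated with bias $o(m^{-1})$. We ask whether the bias can stay this small, locally uniformly in the hyperparameters, when one also conditions on the reported error. Such conditioning occurs whenever estimates are released according to their reported precision. In regular parametric mixed models whose posterior variance has a nonzero gradient in the hyperparameters, the answer is negative for every predictor whose excess over the Bayes risk is $O(m^{-1})$. The property can be restored by a less accurate, randomized predictor. The least possible excess is of order $\sqrt{(\log m)/m}$, and we find its exact constant. For the Fay-Herriot, Poisson-gamma and binomial-beta models with bounded, nondegenerate designs, we also find the exact constants when the conditioning is on the published prediction and error estimate. In the Poisson-gamma model, the constant changes form when the permitted bias falls below $m^{-3/4}$.
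\end{abstract}

\section{Introduction}

An empirical Bayes (EB) estimate for a small area is normally published with an estimate of its mean squared error (MSE). Since Prasad and Rao (1990), the usual requirement on the latter has been second-order unbiasedness, that is, a bias of $o(m^{-1})$ as the number $m$ of areas grows. Rao and Rao (2026) give a recent review.

Booth and Hobert (1998) argued that the error should be evaluated given the data $y$ of the area concerned. Estimators of this conditional MSE were developed by Lohr and Rao (2009), Datta, Kubokawa, Molina and Rao (2011), Torabi and Rao (2013) and Sugasawa, Kubokawa and Ogasawara (2017). Our starting point is Sugasawa and Kubokawa (2016). They obtained second-order unbiasedness given $y$ in general mixed models, with closed forms for natural exponential families with quadratic variance functions (NEF-QVF). In all this work the predictor is left unchanged, so conditioning on $y$ costs no accuracy.

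It is natural to ask how much further the conditioning can go. A user sees a prediction $X$ and an error estimate $M$, and agencies often suppress a prediction when $M$ or $\sqrt M/X$ is too large. For $M$ to remain unbiased after every such selection, it must be unbiased given the published numbers themselves.

This requirement is familiar elsewhere. It is akin to the conditional confidence of Kiefer (1977) and the calibration of Dawid (1982). Its closest form is the mean-conditioned moment calibration of Jung, Lee, Pai, Roth and Vohra (2021), who give distribution-free algorithms for achieving it approximately. Hartline, Wu and Yang (2025) add noise to a binary forecast at distance $\varepsilon$ from calibration and obtain calibration error and decision loss $O(\sqrt\varepsilon)$, which is optimal for post-processing. These papers evaluate a fitted forecast. In small area estimation, the bias also averages over the data used for fitting, and it must be far smaller than the sampling error $m^{-1/2}$. To our knowledge, neither the feasibility nor the cost of calibration at this precision has been determined.

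In this paper, we determine both. Let $\sigma$, of order $m^{-1/2}$, be the efficient standard error for estimating the posterior variance. Under the regularity conditions below, locally uniform second-order unbiasedness given $(y,M)$ forces the conditional MSE of the \emph{predictor} to exceed the posterior variance by
$$
\{1-o(1)\}\,\sigma\sqrt{\log m},
$$
and a randomized procedure attains this bound. If the excess is kept at the order $m^{-1}$ of the EB predictor, then every error estimate has a locally maximal conditional bias of order at least $m^{-1/2}$.

Section \ref{sec:gen} proves these results for general mixed models. Section \ref{sec:nef} conditions on $(X,M)$ instead, in the three NEF-QVF models studied by Sugasawa and Kubokawa (2016). The order is the same, but the constant now reflects how the posterior variance depends on $y$. Section \ref{sec:cr} contains concluding remarks, and the lemmas are proved in the Appendix.

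\section{Conditioning on the Reported Error in General Mixed Models}
\label{sec:gen}

Let $(y_j,\theta_j)$, $j=1,\ldots,m$, be independent pairs, of which only the $y_j$ are observed. Their laws depend on a parameter $\eta$ in an open set $\Omega\subset\mathbb R^q$. Write $f_j(y_j|\eta)$ for the marginal density of $y_j$, $s_j(\eta)$ for its score and $I_j(\eta)$ for its information matrix. We predict $\xi=\xi(\theta_1,\eta)$, and put
$$
\mu(y,\eta)=E[\xi\mid y_1=y],\qquad T(y,\eta)=\Var(\xi\mid y_1=y),\qquad r(y,\eta)=\partial T(y,\eta)/\partial\eta,
$$
$$
I(\eta)=\sum_{j=2}^mI_j(\eta),\qquad \sigma^2(y,\eta)=r(y,\eta)^tI(\eta)^{-1}r(y,\eta).
$$

A \emph{report} is a pair $(X,M)$ of functions of the data and, possibly, of independent random numbers, with $X$ square integrable and $M$ integrable. Given the data and the random numbers, the expectation of $(X-\xi)^2$ is $L(y_1,X,\eta)$, where
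\begin{equation}
L(y,X,\eta)=T(y,\eta)+\{X-\mu(y,\eta)\}^2.
\label{L}
\end{equation}
In this section, all probabilities and expectations are conditional on a fixed value $y_1=y$. The \emph{excess} of $X$ and the \emph{bias of $M$ given $(y,M)$} are
\begin{align*}
R(\eta|y)&=E\{X-\mu(y,\eta)\}^2,\\
B(\eta|y)&=E\,\bigl|E[(X-\xi)^2\mid M]-M\bigr|=\sup_{|\varphi|\le1}E\bigl[\varphi(M)\{L(y,X,\eta)-M\}\bigr].
\end{align*}
The usual conditional bias corresponds to constant $\varphi$. For the EB predictor, the leading part of $R(\eta|y)$ is the term $T_{2i}$ of order $m^{-1}$ in Sugasawa and Kubokawa (2016).

\begin{as}\label{as:1}
The following hold for every compact $\Theta\subset\Omega$.

{\rm (i)} The support of $f_j$ is free of $\eta$, and $\log f_j$ is $C^3$ in $\eta$. For every $k$, the $k$-th absolute moments under $\eta$ of the derivatives of orders one to three of $\log f_j(y_j|\eta')$ are bounded over $j$ and $\eta,\eta'\in\Theta$. Expectations of polynomials in $s_j(\eta')$ can be differentiated three times in $\eta$ under the integral sign.

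{\rm (ii)} For some $c>0$ and all large $N$, the eigenvalues of $\sum_{j=2}^NI_j(\eta)$ are at least $cN$ on $\Theta$.

{\rm (iii)} There are estimators $\widehat\eta_N$ based on $y_2,\ldots,y_N$ such that, for every $k$,
$$\sup_{\eta\in\Theta} P_\eta(|\widehat\eta_N-\eta|>N^{-1/2}\log N)=O(N^{-k}).$$

{\rm (iv)} The functions $\mu(y,\cdot)$ and $T(y,\cdot)$ are $C^3$, and $r(y,\cdot)$ does not vanish.
\end{as}

Under this assumption $\sigma(y,\eta)$ is of exact order $m^{-1/2}$. We write $\ell=\log m$, and $\Ot(b_m)$ for a quantity bounded in absolute value by $C\ell^Cb_m$ with a constant $C$.

\subsection{Lower bound}

By (\ref{L}), the error of a predictor is never below $T$. Thus $M$ must be an upper confidence limit for $T$, and unbiasedness then makes the actual error as large as this limit. We quantify this by the change of measure behind Stein's lemma in hypothesis testing (Chernoff, 1956).

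\begin{lem}\label{lem:cm}
Under Assumption \ref{as:1}, fix $\eta_0$ and $y$, and evaluate $I$, $r$ and $\sigma$ there. For $3\le t=O(\sqrt\ell)$, put $\eta_m=\eta_0+tI^{-1}r/\sigma$. Then
$$
T(y,\eta_m)=T(y,\eta_0)+t\sigma+O(\ell/m).
$$
Moreover, events $\Ec=\Ec_m$ satisfy $P_{\eta_0}(\Ec)\to0$ in each of the following cases:

{\rm (a)} $t^2=\tau'\ell$ and $P_{\eta_m}(\Ec)=\Ot(m^{-\tau/2})$ for constants $\tau>\tau'>0$;

{\rm (b)} $t=3$ and $P_{\eta_m}(\Ec)\to0$.

\noindent
The same holds without conditioning on $y_1$.
\end{lem}

\begin{thm}\label{thm:low}
Suppose Assumption \ref{as:1}, and let $\Omega_0\subset\Omega$ be a neighborhood of $\eta_0$. The following hold for every sequence of reports.

{\rm (i)} If $\sup_{\Omega_0}B(\eta|y)=O(m^{-\gamma})$ for some $\gamma>1/2$, then
$$
R(\eta_0|y)\ge\{1-o(1)\}\,\sigma(y,\eta_0)\sqrt{(2\gamma-1)\log m}.
$$

{\rm (ii)} If $R(\eta_0|y)=o(m^{-1/2})$, then $\liminf_m m^{1/2}\sup_{\Omega_0}B(\eta|y)>0$.
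\end{thm}

\noindent{\it Proof.}
Let $\Ec=\{M\le T(y,\eta_0)+(t-2)\sigma\}$. For large $m$ we have $L(y,X,\eta_m)-M\ge\sigma$ on $\Ec$, so that
$$
P_{\eta_m}(\Ec)\le B(\eta_m|y)/\sigma.
$$
Under $\eta_0$,
$$
R(\eta_0|y)\ge E[1_{\Ec^c}(L-T)]\ge E[1_{\Ec^c}(M-T)]-B(\eta_0|y)\ge(t-2)\sigma P_{\eta_0}(\Ec^c)-B(\eta_0|y).
$$
For (i), apply Lemma \ref{lem:cm}(a) with $\tau=2\gamma-1$, and let $\tau'$ increase to $\tau$. For (ii), suppose that $\sup_{\Omega_0}B=o(m^{-1/2})$ along a subsequence. Then Lemma \ref{lem:cm}(b) gives $R(\eta_0|y)\ge\{1-o(1)\}\sigma$ along it, a contradiction.
\hfill$\Box$

\subsection{A report attaining the bound}
\label{sec:con}

Adding a constant of order $\sigma\sqrt\ell$ to the plug-in estimate of $T$ does not suffice, because the sum still reveals the estimation error. We add a random amount instead. Its law is chosen so that the resulting overstatement can be estimated almost without bias and is almost always positive.

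Fix a compact $\Theta\subset\Omega$. All bounds below are uniform in the true value $\eta\in\Theta$. An event is \emph{negligible} if its probability is $O(m^{-k})$ for every $k$. Every quantity averaged in our constructions has a second moment bounded by a fixed power of $m$. Hence negligible events can be discarded, by the Cauchy-Schwarz inequality.

\medskip\noindent{\bf [Sample splitting]}\ \
Cut $\{2,\ldots,m\}$ at $m/\ell^3$, $m/\ell^2$ and $m/\ell$ into consecutive blocks $J_0,J_1,J_2,J_3$, and put $I_{(b)}=\sum_{j\in J_b}I_j$. By Assumption \ref{as:1}(i) and (ii), the eigenvalues of $I_{(b)}$ are of order $|J_b|$, and $I_{(3)}=I+o(m)$. Let the pilot estimate $\et$ be a point of $\Theta$ nearest to the estimator in (iii) computed from $J_0$. Outside a negligible event, $\eta$ lies in
$$
\Nc=\{\eta':|\eta'-\et|\le m^{-1/2}\ell^3\}.
$$
We work conditionally on the data in $J_0$, with $\eta\in\Nc$.

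For $b=1,2$, let $\Dh_b=I_{(b)}(\et)^{-1}\sum_{j\in J_b}s_j(\et)$. Let $\Gamma$ be the second derivative of $\eta\mapsto E_\eta\Dh_1$ at $\et$, which is a known bilinear map. We estimate the value at $\eta$ of a smooth function $G$ by
$$
\Dc G=G(\et)+G'(\et)\Bigl(\Dh_1-\frac12\Gamma[\Dh_1,\Dh_2]\Bigr)+\frac12G''(\et)[\Dh_1,\Dh_2].
$$
This is a standard second-order correction of a pilot estimate; compare Robins, Li, Tchetgen and van der Vaart (2008).

\begin{lem}\label{lem:D}
If the derivatives of $G$ up to order three are $\Ot(1)$ on $\Nc$, then $E[\Dc G]=G(\eta)+\Ot(m^{-3/2})$. If also $G'(\et)=\Ot(m^{-1/4})$, then $\Dc G=G(\et)+\Ot(m^{-3/4})$ outside a negligible event.
\end{lem}

\noindent{\bf [Perturbed error estimate]}\ \
For a constant $\tau>0$, put $a=(\tau\ell+2\sqrt\ell)^{1/2}$. Draw $U$, independently of the data, from the $C^3$ density
$$
K(u)=C_a\exp\bigl\{(u-1)^2/2-(u-1-a)_+^4-(1-u)_+^4\bigr\}.
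$$
Put $K_i=K^{(i)}/K$ and
$$
w(u)=u-K_1(u)=1+4(u-1-a)_+^3-4(1-u)_+^3.
$$
The important property is that $w(u)\ge1$ for $u\ge1$.

With $r$ and $I_{(3)}$ evaluated at $\et$, let
$$
\st^2=r^tI_{(3)}^{-1}r,\qquad Z=\st^{-1}r^tI_{(3)}^{-1}\sum_{j\in J_3}s_j(\et).
$$
Let $\kappa_i(\eta)$ be the $i$-th cumulant of $Z$ under $\eta$. For $d\in\{0,m^{-1/4}\}$, define
\begin{equation}
\begin{split}
X_y&=\mu(y,\et)-d,\qquad M_y=T(y,\et)+d^2+\st(Z+U),\\
g(u,\eta)&=\st\Bigl\{u-\kappa_2(\eta)K_1(u)+\frac12\kappa_3(\eta)K_2(u)\Bigr\}+b(\eta),
\end{split}
\label{pair}
\end{equation}
where $b(\eta)=T(y,\et)+d^2+\st\kappa_1(\eta)-L(y,X_y,\eta)$. The choice $d\neq0$ is needed only in Section \ref{sec:nef}.

\begin{lem}\label{lem:S}
{\rm (i)} The events $\{|U|>\ell\}$ and $\{|Z|>\ell^4\}$ are negligible. Also,
$$
P(U<1)\le Cm^{-\tau/2}e^{-\sqrt\ell},\qquad E[w(U)_+]\le\{1+o(1)\}\sqrt{\tau\ell}.
$$

{\rm (ii)} We have $\st=\{1+o(1)\}\sigma(y,\eta)$. For $|u|\le\ell$, the function $g(u,\cdot)$ equals $\st w(u)+\Ot(m^{-3/4})$ on $\Nc$. Its first derivatives there are $\Ot(m^{-1/4})$, and its second and third derivatives are $\Ot(1)$.

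{\rm (iii)} Uniformly over measurable $\varphi$ with $|\varphi|\le1$,
$$
E\bigl[\varphi(M_y)\{M_y-L(y,X_y,\eta)\}\bigr]=E\bigl[\varphi(M_y)g(U,\eta)\bigr]+\Ot(m^{-3/2}).
$$
These bounds are uniform over any set of values $y$ on which the derivatives of $\mu$ and $T$ up to order three are $\Ot(1)$ and $|r|$ is bounded away from zero.
\end{lem}

Part (iii) rests on the identity of Stein (1981), in the expanded form due to Barbour (1986). The related Tweedie formula is used against selection bias by Efron (2011), and added noise is used in selective inference by Tian and Taylor (2018).

\begin{thm}\label{thm:up}
Suppose Assumption \ref{as:1}. For every compact $\Theta\subset\Omega$ and $1/2<\gamma\le1$, there are randomized reports with $M\ge0$ such that, uniformly on $\Theta$,
$$
B(\eta|y)=o(m^{-\gamma}),\qquad R(\eta|y)\le\{1+o(1)\}\,\sigma(y,\eta)\sqrt{(2\gamma-1)\log m}.
$$
\end{thm}

\noindent{\it Proof.}
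Take $d=0$ and $\tau=2\gamma-1$. If $1\le U\le\ell$, let $V$ be $\Dc g(U,\cdot)$ truncated to $[0,1]$. Otherwise let $V=0$. With an independent uniform random sign $\epsilon$, report
$$
X=X_y+\epsilon\sqrt V,\qquad M=M_y.
$$
Averaging over $\epsilon$ turns $L(y,X,\eta)$ into $L(y,X_y,\eta)+V$. By Lemma \ref{lem:S}(iii),
$$
E\bigl[\varphi(M)\{L(y,X,\eta)-M\}\bigr]=E\bigl[\varphi(M)\{V-g(U,\eta)\}\bigr]+\Ot(m^{-3/2}).
$$

On $\{1\le U\le\ell\}$, Lemmas \ref{lem:D} and \ref{lem:S}(ii) give $\Dc g(U,\cdot)=\st w(U)+\Ot(m^{-3/4})$ outside a negligible event. Since $w(U)\ge1$, the truncation is then inactive. The blocks $J_1$ and $J_2$ are independent of $(U,Z)$, so $E[V|U,Z]=g(U,\eta)+\Ot(m^{-3/2})$ on $\{1\le U\le\ell\}$. The event $\{-\ell\le U<1\}$ contributes $\Ot(m^{-1/2})m^{-\tau/2}e^{-\sqrt\ell}=o(m^{-\gamma})$. This proves the bound on $B$.

The excess is $E[V]+\Ot(m^{-1})\le\st E[w(U)_+]+\Ot(m^{-3/4})$, which gives the bound on $R$. Finally, $T(y,\cdot)$ is nonnegative with a nonzero gradient, and hence is bounded away from zero on $\Theta$. Replacing $M$ by $\max(M,0)$ therefore changes it only on a negligible event.
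\hfill$\Box$

\section{Conditioning on the Published Pair in NEF-QVF}
\label{sec:nef}

We now take the position of a user who sees $(X,M)$ but not $y_1$. Expectations are no longer conditional on $y_1$, and the criteria are
\begin{align*}
R(\eta)&=E\{X-\mu(y_1,\eta)\}^2,\\
B(\eta)&=E\,\bigl|E[(X-\xi)^2\mid X,M]-M\bigr|=\sup_{|\varphi|\le1}E\bigl[\varphi(X,M)\{L(y_1,X,\eta)-M\}\bigr].
\end{align*}
A release rule is the indicator $\varphi$ of a set of pairs. The bias $|E[\varphi(X,M)\{(X-\xi)^2-M\}]|$ is at most $B(\eta)$ for every rule, and at least $B(\eta)/2$ for some rule.

Theorem \ref{thm:low} does not apply to this problem. Different values of $y_1$ can lead to the same published pair, and so $M$ need not be an upper confidence limit for $T(y_1,\eta)$.

\subsection{The models and the optimal excess}

We use the conjugate models of Ghosh and Maiti (2004). Given $\xi_j$, the direct estimate $y_j$ has mean $\xi_j$ and variance $Q(\xi_j)/n_j$, where $Q(u)=v_0+v_1u+v_2u^2$. The prior mean is $m_j=\psi'(\x_j^t\beta)$, and $\eta=(\beta,\nu)$ ranges over $\Omega=\mathbb R^p\times(0,\infty)$. The three models are
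$$
\begin{array}{lllll}
\text{model}&n_jy_j\mid\xi_j&\xi_j&Q(u)&\psi(\theta)\\ \hline
\text{Fay-Herriot}&N(n_j\xi_j,n_j)&N(m_j,1/\nu)&1&\theta^2/2\\
\text{Poisson-gamma}&{\rm Po}(n_j\xi_j)&{\rm Ga}(\nu m_j,1/\nu)&u&e^\theta\\
\text{binomial-beta}&{\rm Bin}(n_j,\xi_j)&{\rm Beta}(\nu m_j,\nu(1-m_j))&u(1-u)&\log(1+e^\theta)
\end{array}
$$
where the gamma law is given by its shape and scale. The target is $\xi=\xi_1$.

\begin{as}\label{as:2}
The model is one of these three. The $n_j$ are bounded away from zero and infinity, and are integers at least $2$ in the binomial-beta model. The $\x_j$ are bounded and $\x_1\ne0$. For some $c>0$ and all large $N$, the eigenvalues of $\sum_{j=2}^N\x_j\x_j^t$ are at least $cN$.
\end{as}

\begin{lem}\label{lem:ver}
Assumption \ref{as:2} implies Assumption \ref{as:1}. On compact subsets of $\Omega$, $|r(y,\eta)|$ is bounded away from zero uniformly in $y$, and the derivatives of $\mu$ and $T$ up to order three are $O(1+|y|)$.
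\end{lem}

From now on we use $z=n_1y$ in place of $y$ as an argument, and we omit $\eta$ where it is clear. Let $p(z)$ be the density or mass function of $z_1=n_1y_1$. Put $h=(n_1+\nu)^{-1}$ and $\lambda=(n_1+\nu-v_2)^{-1}$. The posterior moments are
$$
\mu(z)=h(z+\nu m_1),\qquad T(z)=\lambda Q(\mu(z));
$$
see Morris (1983) and Sugasawa and Kubokawa (2016). Expanding $Q$ and using $1+\lambda v_2=\lambda/h$, we get
\begin{equation}
L(z+k,X)-L(z,X)=\lambda hk\{k+Q'(\mu(z))\}-2hk\{X-\mu(z)\}.
\label{key}
\end{equation}

Suppose that $\mu(z)$ is published when $z+k$ was observed. The excess is then $h^2k^2$, while the error attached to the published value rises by the first term on the right of (\ref{key}). The largest ratio of this rise to the excess is
\begin{equation}
c(z)=\max_k\ \frac\lambda h\Bigl\{1+\frac{Q'(\mu(z))}k\Bigr\},
\label{c}
\end{equation}
where $k\neq0$ and $z+k$ ranges over the support of $p$. We have $c(z)=1$ in the Fay-Herriot model and $c(z)=2$ in the Poisson-gamma model. In the binomial-beta model, $c(z)>0$ because $|Q'(\mu(z))|<1$. Define
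$$
\tau(z)=\begin{cases}\min(2\gamma-1,\,1/2)&\text{in the Poisson-gamma model with } z\ge1,\\ 2\gamma-1&\text{in all other cases,}\end{cases}
$$
and
\begin{equation}
R^*_\gamma(\eta)=\sqrt{\log m}\ E\Bigl[\frac{\sigma(z_1)\sqrt{\tau(z_1)}}{c(z_1)}\Bigr].
\label{Rstar}
\end{equation}
By Lemma \ref{lem:ver}, $R^*_\gamma$ is of exact order $\sqrt{\ell/m}$ for $\gamma>1/2$, uniformly on compact sets. The next two theorems show that it is the least excess compatible with a bias of order $m^{-\gamma}$, for $1/2<\gamma\le1$.

\subsection{Lower bound}

\begin{thm}\label{thm:nlow}
Suppose Assumption \ref{as:2}, and let $\Omega_0\subset\Omega$ be open and nonempty. The following hold for every sequence of reports.

{\rm (i)} If $\sup_{\Omega_0}B(\eta)=O(m^{-\gamma})$ for some $\gamma>1/2$, then
$$
\liminf_{m\to\infty}\ \sup_{\eta\in\Omega_0}\frac{R(\eta)}{R^*_\gamma(\eta)}\ge1.
$$

{\rm (ii)} If $\sup_{\Omega_0}R(\eta)=o(m^{-1/2})$, then $\liminf_m m^{1/2}\sup_{\Omega_0}B(\eta)>0$.
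\end{thm}

\noindent{\it Proof.}
In the Fay-Herriot model, $T$ and $\sigma$ are free of $z$, and the proof of Theorem \ref{thm:low} applies with unconditional expectations. We therefore treat the two discrete models.

Fix $\eta_0\in\Omega_0$. If (i) fails, then $\sup_{\Omega_0}R/R_\gamma^*$ stays below a constant less than one along a subsequence. Along it, $R=O(\sqrt{\ell/m})$ uniformly near $\eta_0$. This bound also holds in (ii), so we may assume it.

Fix $z$ in the support, and take $t$, $\sigma=\sigma(z,\eta_0)$ and $\eta_m$ as in Lemma \ref{lem:cm}. With $\delta=m^{-1/4}\ell$, put
$$
A_z=\{|X-\mu(z,\eta_0)|\le\delta\},\qquad \Ec=A_z\cap\{M\le L(z,X,\eta_0)+(t-2)\sigma\}.
$$

We first work under $\eta_m$, with $m$ large. On $A_z$,
$$
L(z,X,\eta_m)=L(z,X,\eta_0)+t\sigma+\Ot(m^{-3/4}),
$$
so $L(z,X,\eta_m)-M\ge\sigma$ on $\Ec$. Also $|X-\mu(z,\eta_m)|\le2\delta$ on $A_z$, and (\ref{key}) gives
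\begin{equation}
L(z+k,X,\eta_m)-L(z,X,\eta_m)\ge\lambda hk(k+Q')-4h|k|\delta.
\label{ineq}
\end{equation}
In the binomial-beta model, $k(k+Q')\ge|k|(1-|Q'|)$ for all integers $k$. In the Poisson-gamma model, $Q'=1$, and $k(k+1)\ge|k|$ for all integers $k\neq-1$. Thus the right side of (\ref{ineq}) is nonnegative, except for $k=-1$ in the Poisson-gamma model, where it equals $-4h\delta$.

This exception can occur only if $z\ge1$. On $A_z\cap\{z_1=z-1\}$ we have $|X-\mu(z_1,\eta_m)|\ge h/2$, so this event has probability at most $4R(\eta_m)/h^2$. Taking $\varphi=1_\Ec$ in the definition of $B$, we obtain
\begin{equation}
\sigma P_{\eta_m}(\Ec)\le B(\eta_m)+C\delta R(\eta_m),
\label{one}
\end{equation}
where the last term is present only in the Poisson-gamma model with $z\ge1$.

We next work under $\eta_0$. Markov's inequality gives $P(A_z)\ge p(z)-R(\eta_0)/\delta^2=p(z)-o(1)$. On $A_z$, for $k\neq0$, we have $|X-\mu(z+k)|\ge h|k|-\delta$. Hence (\ref{key}) and (\ref{c}) yield, uniformly in $k$,
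$$
L(z+k,X)-L(z,X)\le c(z)h^2k^2+2h|k|\delta\le\{c(z)+o(1)\}\{X-\mu(z+k)\}^2.
$$
This is also true for $k=0$. It follows that
\begin{align}
\{c(z)+o(1)\}E\bigl[1_{A_z}\{X-\mu(z_1)\}^2\bigr]
&\ge E\bigl[1_{A_z\setminus\Ec}\{L(z_1,X)-L(z,X)\}\bigr]\nonumber\\
&\ge E\bigl[1_{A_z\setminus\Ec}\{M-L(z,X)\}\bigr]-B(\eta_0)\nonumber\\
&\ge(t-2)\sigma\{p(z)-P_{\eta_0}(\Ec)-o(1)\}-B(\eta_0).
\label{two}
\end{align}

In case (i), (\ref{one}) gives $P_{\eta_m}(\Ec)=\Ot(m^{-\tau(z)/2})$, since $\delta R(\eta_m)/\sigma=\Ot(m^{-1/4})$. Take $t=(1-\varepsilon)\sqrt{\tau(z)\ell}$ with $0<\varepsilon<1$. Then $P_{\eta_0}(\Ec)\to0$ by Lemma \ref{lem:cm}(a). For fixed $N$, the events $A_z$ with $z\le N$ are disjoint for large $m$, so (\ref{two}) implies
$$
R(\eta_0)\ge\{1-\varepsilon-o(1)\}\sum_{z\le N}p(z)\frac{\sigma(z)\sqrt{\tau(z)\ell}}{c(z)}.
$$
As $\sigma(z)\le C(1+z)m^{-1/2}$, the terms with $z>N$ form an arbitrarily small fraction of $R_\gamma^*(\eta_0)$ when $N$ is large. Hence $\liminf R(\eta_0)/R_\gamma^*(\eta_0)\ge1$, which proves (i).

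In case (ii), suppose that $\sup_{\Omega_0}B=o(m^{-1/2})$ along a subsequence, and take $t=3$. By (\ref{one}) and Lemma \ref{lem:cm}(b), $P_{\eta_0}(\Ec)\to0$. Then (\ref{two}) contradicts $R(\eta_0)=o(m^{-1/2})$.
\hfill$\Box$

\subsection{A report attaining the bound}

The report of Theorem \ref{thm:up} was designed for conditioning on $(y,M)$, and its predictor carries information about $V$. Here we instead publish, with a small probability, the pair prepared for another value of $z$.

\begin{thm}\label{thm:nup}
Suppose Assumption \ref{as:2}. For every compact $\Theta\subset\Omega$ and $1/2<\gamma\le1$, there are randomized reports with $M\ge0$ such that, uniformly on $\Theta$,
$$
B(\eta)=o(m^{-\gamma}),\qquad R(\eta)\le\{1+o(1)\}R^*_\gamma(\eta).
$$
\end{thm}

\noindent{\it Proof.}
We keep the conventions of Section \ref{sec:con}.

\medskip\noindent{\it Step 1: labels and donors.}
Let $\Zc$ be the set of points $z$ in the support with $|z|\le\ell^2$, and call them \emph{labels}. The event $z_1\notin\Zc$ is negligible. A label is \emph{exceptional} if the model is Poisson-gamma, $z\ge1$ and $\gamma>3/4$.

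For each label, form $X_z$, $M_z$, $Z_z$, $\st_z$ and $g_z$ as in (\ref{pair}), with $\tau=\tau(z)$ and with its own independent noise $U_z$. Use $d=m^{-1/4}$ for exceptional labels and $d=0$ for the others. Write $w_z=w(U_z)$. By Lemma \ref{lem:ver}, Lemma \ref{lem:S} holds uniformly over labels.

Each label $z$ has a \emph{donor} $z^+=z+k_z$. We take $k_z=\ell^{-2}$ in the Fay-Herriot model, $k_z=1$ in the Poisson-gamma model, and a maximizer of (\ref{c}) at $\et$ in the binomial-beta model. An exceptional label has a second donor $z^-=z-1$. Put
$$
\rho_z^\pm(\eta)=\frac{p(z,\eta)}{p(z^\pm,\eta)},\qquad D_z^\pm(\eta)=L(z^\pm,X_z,\eta)-L(z,X_z,\eta).
$$
The ratios $\rho_z^\pm$ are bounded away from zero and infinity and have bounded derivatives. In the normal case this follows from $|k_zz|\le1$. In the Poisson-gamma case it follows from $p(z)/p(z+1)=(z+1)/\{n_1h(z+\nu m_1)\}$. In the binomial-beta case the support is finite. By (\ref{key}), we have on $\Nc$
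\begin{equation}
D_z^+=\{1+o(1)\}c(z)h^2k_z^2,\qquad D_z^-=-2hm^{-1/4}+\Ot(m^{-1/2}).
\label{Dpm}
\end{equation}
In particular, $1/D_z^+=\Ot(1)$. If $|U_z|\le\ell$ and $|Z_z|\le\ell^4$, then also
\begin{equation}
M_z-L(z,X_z,\cdot)=\Ot(m^{-1/2})\quad\text{on }\Nc.
\label{ML}
\end{equation}

\noindent{\it Step 2: the report.}
For $|U_z|\le\ell$, define the preliminary probabilities
$$
\bar\alpha_z^+=\frac{\rho_z^+(\et)\,\st_z\,(w_z)_+}{D_z^+(\et)},\qquad
\bar\alpha_z^-=\frac{\rho_z^-(\et)\,\st_z\,(-w_z)_+}{|D_z^-(\et)|}.
$$
Set both to zero if $|U_z|>\ell$, and set $\bar\alpha_z^-=0$ unless $z$ is exceptional. Given the pilot, they depend on $U_z$ alone. Exceptional labels have $\tau(z)=1/2$, so (\ref{Dpm}) and Lemma \ref{lem:S}(i) give
\begin{equation}
\bar\alpha_z^+=\Ot(m^{-1/2}),\qquad\bar\alpha_z^-=\Ot(m^{-1/4}),\qquad E\bar\alpha_z^-=o(m^{-1/2}).
\label{size}
\end{equation}
Let $\bar S_z$ be the sum of $\bar\alpha_{z'}^\pm$ over the labels $z'$ and the signs for which $(z')^\pm=z$. This sum has a bounded number of terms. Its mean $q_z=E\bar S_z$ is known given the pilot, and $q_z=\Ot(m^{-1/2})$.

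On the event $H_z=\{1\le U_z\le\ell,\ |Z_z|\le\ell^4\}$, define
$$
G_z(\eta)=\frac{(1-q_z)\,\rho_z^+(\eta)\,g_z(U_z,\eta)}{L(z^+,X_z,\eta)-M_z},
$$
and let $\alpha_z^+$ be $\Dc G_z$ truncated to $[0,m^{-1/8}]$. Outside $H_z$, let $\alpha_z^+=\bar\alpha_z^+$. In all cases let $\alpha_z^-=\bar\alpha_z^-$.

Having observed $z_1$, publish $(X_z,M_z)$ with probability $\alpha_z^\pm$ for each label $z$ and sign such that $z^\pm=z_1$. These probabilities have a sum $S_{z_1}$, which is less than one for large $m$. With the remaining probability, publish $(X_{z_1},M_{z_1})$, or $(\mu(z_1,\et),T(z_1,\et))$ if $z_1\notin\Zc$. Only a bounded number of noise variables has to be drawn.

On $H_z$, Lemma \ref{lem:S}(ii), (\ref{Dpm}) and (\ref{ML}) show that $G_z$ satisfies both hypotheses of Lemma \ref{lem:D}, and that $G_z(\et)=\bar\alpha_z^+ +\Ot(m^{-3/4})$. Moreover, $w_z\geq1$ there, so $\bar\alpha_z^+$ is at least a constant multiple of $m^{-1/2}$. Outside a negligible event, the truncation is therefore inactive and
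\begin{equation}
\alpha_z^+=\bar\alpha_z^+ +\Ot(m^{-3/4}),\qquad S_z=\bar S_z+\Ot(m^{-3/4}).
\label{close}
\end{equation}
Since the blocks $J_1$ and $J_2$ are independent of $(U_z,Z_z)$, Lemma \ref{lem:D} also gives
\begin{equation}
E[\alpha_z^+\mid U_z,Z_z]=G_z(\eta)+\Ot(m^{-3/2})\quad\text{on }H_z.
\label{unb}
\end{equation}

\noindent{\it Step 3: the bias.}
Let $|\varphi|\le1$ and $\varphi_z=\varphi(X_z,M_z)$. The quantities attached to a label are independent of $z_1$. Grouping by the published label, we have, up to negligible terms,
$$
E\bigl[\varphi(X,M)\{L(z_1,X)-M\}\bigr]=\int_\Zc p(z)\,E[\varphi_z(\Phi_z+\Psi_z)]\,dz,
$$
where $dz$ is Lebesgue or counting measure and
\begin{align*}
\Phi_z&=(1-S_z)\{L(z,X_z)-M_z\},\\
\Psi_z&=\frac{\alpha_z^+}{\rho_z^+(\eta)}\{L(z^+,X_z)-M_z\}+\frac{\alpha_z^-}{\rho_z^-(\eta)}\{L(z^-,X_z)-M_z\}.
\end{align*}
The second term of $\Psi_z$ is absent unless $z$ is exceptional.

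By (\ref{ML}) and (\ref{close}), replacing $S_z$ by $\bar S_z$ changes $\Phi_z$ by $\Ot(m^{-5/4})$. The sum $\bar S_z$ involves only the noise of other labels, so it is independent of $M_z$. Lemma \ref{lem:S}(iii) then gives
$$
E[\varphi_z\Phi_z]=-(1-q_z)E[\varphi_zg_z(U_z,\eta)]+\Ot(m^{-5/4}).
$$
It remains to bound the expectation of $\varphi_z\{\Psi_z-(1-q_z)g_z(U_z,\eta)\}$. Apart from negligible events, there are three cases.

On $H_z$, we have $\alpha_z^-=0$. By (\ref{unb}) and the definition of $G_z$, the contribution is $\Ot(m^{-3/2})$.

On $\{-\ell\le U_z<1\}$ with $z$ not exceptional, both $\Psi_z$ and $g_z$ are $\Ot(m^{-1/2})$. Here $\tau(z)=2\gamma-1$, so the event has probability at most $Cm^{1/2-\gamma}e^{-\sqrt\ell}$. The contribution is $o(m^{-\gamma})$.

On $\{-\ell\le U_z<1\}$ with $z$ exceptional, (\ref{Dpm}) and (\ref{ML}) give $L(z^\pm,X_z)-M_z=D_z^\pm(\et)\{1+\Ot(m^{-1/4})\}$. Also $\rho_z^\pm(\et)/\rho_z^\pm(\eta)=1+\Ot(m^{-1/2})$. As $D_z^-(\et)<0$, we obtain for either sign of $w_z$ that
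$$
\Psi_z=\st_zw_z+\Ot(m^{-3/4})=(1-q_z)g_z(U_z,\eta)+\Ot(m^{-3/4}).
$$
The event has probability at most $Cm^{-1/4}e^{-\sqrt\ell}$, so the contribution is $o(m^{-1})$.

All bounds are uniform in $z$ and $\varphi$. Hence $B(\eta)=o(m^{-\gamma})$.

\medskip\noindent{\it Step 4: the excess.}
Publishing the pair of the observed label contributes $O(m^{-1/2})$ to $R$, because $X_z-\mu(z)=-d+\Ot(m^{-1/2})$. The second donors contribute $o(m^{-1/2})$, by (\ref{size}). For the first donors, $\{X_z-\mu(z^+)\}^2=\{1+o(1)\}h^2k_z^2$. By (\ref{Dpm}) and (\ref{close}), they contribute
$$
\int_\Zc p(z^+)E[\alpha_z^+]\{X_z-\mu(z^+)\}^2dz\le\{1+o(1)\}\int_\Zc p(z)\frac{\st_zE[(w_z)_+]}{c(z)}\,dz+\Ot(m^{-3/4}).
$$
By Lemma \ref{lem:S}(i) and (ii), this is at most $\{1+o(1)\}R_\gamma^*(\eta)$. Finally, $T(z,\et)$ is bounded away from zero, so $M$ can be replaced by $\max(M,0)$ as before.
\hfill$\Box$

\subsection{Three examples}

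We evaluate (\ref{Rstar}) at $\gamma=1$, which corresponds to second-order unbiasedness.

\medskip\noindent{\bf [1] Fay-Herriot model.}
Write $A=1/\nu$ and $D_j=1/n_j$. Then $T=AD_1/(A+D_1)$ and
$$
R_1^*=\Bigl(\frac{D_1}{A+D_1}\Bigr)^2\Bigl\{\frac{2\log m}{\sum_{j=2}^m(A+D_j)^{-2}}\Bigr\}^{1/2}.
$$
With $D_j=D$ and a common mean, this is asymptotic to $\{D^2/(A+D)\}\sqrt{2(\log m)/m}$. The excess of the usual EB predictor is asymptotic to $\{D^2/(A+D)\}(3/m)$. In this model the lower bound uses only thresholds on $M$ as release rules.

Exact unbiasedness rules out any gain from the other areas. Indeed, $B(\eta)=0$ implies $M\ge T(\eta)$ almost surely. If this holds for all $\eta$, then $M\ge\sup_\eta T=D_1$, since the laws of the data are mutually absolutely continuous. The MSE of $X$ equals $E[M]$, and so it is at least that of the direct estimator.

\medskip\noindent{\bf [2] Poisson-gamma model.}
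Here $T(z)=(z+\nu m_1)/(n_1+\nu)^2$ and
$$
R_1^*=\frac{\sqrt{\log m}}2\Bigl\{p(0)\sigma(0)+\frac1{\sqrt2}\sum_{z\ge1}p(z)\sigma(z)\Bigr\}.
$$
The factor $1/2$ arises because $T$ increases in $z$. The factor $1/\sqrt2$ comes from the tie $L(z-1,\mu(z))=L(z,\mu(z))$. Lowering the prediction by $m^{-1/4}$ breaks the tie, and the count $z-1$ can then compensate for error estimates that are too small. As a result, the cost at positive counts stays constant for $3/4\le\gamma\le1$, while the cost at a zero count keeps growing with $\gamma$.

\medskip\noindent{\bf [3] Binomial-beta model.}
There is no tie, and $R_1^*=\sqrt{\log m}\sum_{z=0}^{n_1}p(z)\sigma(z)/c(z)$ with
$$
c(z)=\frac{n_1+\nu}{n_1+\nu+1}\bigl\{1+|1-2\mu(z)|\bigr\}.
$$
The best donor is the adjacent count in the direction that moves $\mu(z)$ toward $1/2$. No such count exists if $z=0$ and $\mu(z)>1/2$, or if $z=n_1$ and $\mu(z)<1/2$. In these two cases the factor in braces becomes $1-|1-2\mu(z)|/n_1$.

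\section{Concluding Remarks}
\label{sec:cr}

Under our assumptions, the second-order unbiasedness obtained by Sugasawa and Kubokawa (2016) cannot be extended, locally uniformly, to conditioning on the reported error unless the predictor is changed. With the best possible change, the excess rises from order $1/m$ to order $\sqrt{(\log m)/m}$. The same order is already needed for a bias of $m^{-\gamma}$ with any $\gamma>1/2$.

The results are asymptotic, with hyperparameters of fixed dimension away from the boundary. The optimal reports are randomized and deliberately inaccurate. They serve to show that the bounds are sharp, and we make no claim about their behavior for moderate $m$. For practice, the bounds suggest keeping the EB predictor, and not relying on second-order bias corrections after a selection based on the estimated error. We leave open the problem of Section \ref{sec:nef} for the three remaining NEF-QVF families.

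\appendix

\section{Proofs of the Lemmas}

We use the following fact. If $Y_1,\ldots,Y_N$ are independent and centered, with moments of each order uniformly bounded, then for all $\varepsilon>0$ and $k$,
\begin{equation}
P\Bigl(\Bigl|\sum_jY_j\Bigr|>\varepsilon\sqrt N\log N\Bigr)=O(N^{-k}).
\label{dev}
\end{equation}
This follows by truncating at $N^{1/4}$ and applying Markov's and Bernstein's inequalities. Also, by Assumption \ref{as:1}(i), the moments of $s_j(\eta')$ under $\eta$ have bounded derivatives in $\eta$ up to order three. The derivative of $E_\eta s_j(\eta')$ at $\eta=\eta'$ is $I_j(\eta')$, and the $I_j$ are locally Lipschitz uniformly in $j$.

\medskip\noindent{\it Proof of Lemma \ref{lem:cm}.}
Let $\Delta=\eta_m-\eta_0$. Then $|\Delta|=O(\sqrt{\ell/m})$, $r^t\Delta=t\sigma$ and $\Delta^tI\Delta=t^2$. Taylor's theorem gives the expansion of $T$.

Expand $\Lambda=\log(dP_{\eta_0}/dP_{\eta_m})$ at $\eta_0$. Under $\eta_0$, the linear term has mean zero and variance $t^2$. The quadratic term has mean $t^2/2$ and variance $O(m|\Delta|^4)$. The integral remainder has absolute mean $O(m|\Delta|^3)=o(1)$. Including $y_1$ adds $o_p(1)$. Thus $\Lambda=t^2/2+O_p(t)$. For every $v$,
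$$
P_{\eta_0}(\Ec)\le P_{\eta_0}(\Lambda>v)+e^vP_{\eta_m}(\Ec).
$$
In case (a), take $v=(\tau+\tau')\ell/4$. In case (b), let $m\to\infty$ and then $v\to\infty$.
\hfill$\Box$

\medskip\noindent{\it Proof of Lemma \ref{lem:D}.}
Let $\Delta=\eta-\et=\Ot(m^{-1/2})$. Then $E\Dh_1=\Delta+\Gamma[\Delta,\Delta]/2+O(|\Delta|^3)$ and $E\Dh_2=\Delta+O(|\Delta|^2)$, with $\Gamma$ bounded. Since $\Dh_1$ and $\Dh_2$ are independent,
$$
E[\Dc G]=G(\et)+G'(\et)\Delta+\frac12G''(\et)[\Delta,\Delta]+\Ot(m^{-3/2})=G(\eta)+\Ot(m^{-3/2}).
$$
By (\ref{dev}), both $\Dh_b$ are $\Ot(m^{-1/2})$ outside a negligible event. This gives the second assertion.
\hfill$\Box$

\medskip\noindent{\it Proof of Lemma \ref{lem:S}.}
Write $Z=\sum_{j\in J_3}\omega^ts_j(\et)$. Since $\omega^tI_{(3)}(\et)\omega=1$, we have $|\omega|=O(m^{-1/2})$. Hence $\kappa_1$, $\kappa_2$ and $\kappa_3$, with their derivatives up to order three, are $O(m^{1/2})$, $O(1)$ and $O(m^{-1/2})$, respectively. Moreover,
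$$
\kappa_1(\et)=0,\qquad\st\kappa_1'(\et)=r^t,\qquad\kappa_2(\et)=1.
$$

(i) On $\Nc$ we have $\kappa_1=O(\ell^3)$, so $\{|Z|>\ell^4\}$ is negligible by (\ref{dev}). The exponent in the definition of $K$ is at least $a^2/2-1$ on $[a+1,a+2]$, whence $C_a\le e^{1-a^2/2}$. For $a\ge1$, it follows that
\begin{align*}
K(1-v)&\le e^{1-a^2/2}e^{v^2/2-v^4}&&(v\ge0),\\
K(1+a+v)&\le e^{1+av+v^2/2-v^4}\le e^{1-v^4/2}&&(v\ge2a^{1/3}).
\end{align*}
The first bound shows that $P(U<1)$ and $E[\{-w(U)\}_+]$ are at most $Ce^{-a^2/2}=Cm^{-\tau/2}e^{-\sqrt\ell}$. The two bounds together show that $\{|U|>\ell\}$ is negligible, that each moment of $U$ is $\Ot(1)$, and that $EU\le a+O(a^{1/3})$. Since $EK_1(U)=0$, we have $Ew(U)=EU$, and (i) follows.

(ii) The assertion on $\st$ follows from $I_{(3)}(\et)=I(\eta)+o(m)$ and $r(y,\et)=r(y,\eta)+\Ot(m^{-1/2})$. Next, $b(\et)=0$ and $b'(\et)=-2d\,\partial\mu(y,\et)/\partial\eta^t=\Ot(m^{-1/4})$. The second and third derivatives of $b$ are $\Ot(1)$. Thus $b=\Ot(m^{-3/4})$ and $b'=\Ot(m^{-1/4})$ on $\Nc$. Direct differentiation gives $|K_i(u)|\le C(1+|u|)^9$ for $i\le3$, with $C$ free of $a$. Since $\kappa_2=1+\Ot(m^{-1/2})$ on $\Nc$ and $\st=\Ot(m^{-1/2})$, the bounds on $g$ follow.

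(iii) By the definition of $g$,
$$
M_y-L(y,X_y,\eta)-g(U,\eta)=\st\Bigl\{Z-\kappa_1+\kappa_2K_1(U)-\frac12\kappa_3K_2(U)\Bigr\}.
$$
Write $\varphi(M_y)=\varphi_0(Z+U)$ and $F(v)=\int\varphi_0(u)K(u-v)\,du$. For $i\le3$,
$$
F^{(i)}(v)=(-1)^iE[\varphi_0(v+U)K_i(U)],\qquad\|F^{(i)}\|_\infty=\Ot(1).
$$
The difference between the two expectations in (iii) is therefore
\begin{equation}
\st\,E\Bigl[(Z-\kappa_1)F(Z)-\kappa_2F'(Z)-\frac12\kappa_3F''(Z)\Bigr].
\label{stein}
\end{equation}
Let $W_j$ be the centered $j$-th summand of $Z$. It is independent of $Z^{(j)}=Z-W_j$, and $EW_j^4=O(m^{-2})$. Taylor's theorem gives
\begin{align*}
E[W_jF(Z)]&=EW_j^2\,EF'(Z^{(j)})+\frac12EW_j^3\,EF''(Z^{(j)})+\Ot(m^{-2}),\\
EF'(Z^{(j)})&=EF'(Z)+\Ot(m^{-1}),\qquad EF''(Z^{(j)})=EF''(Z)+\Ot(m^{-1/2}).
\end{align*}
Summing over $j$ shows that the expectation in (\ref{stein}) is $\Ot(m^{-1})$, which proves (iii).
\hfill$\Box$

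\medskip\noindent{\it Proof of Lemma \ref{lem:ver}.}
All bounds are uniform in $j$ and on compact parameter sets. The marginal laws of $n_jy_j$ are normal, negative binomial or beta-binomial. Their densities have exponentially decreasing bounds, and the derivatives of their logarithms grow at most polynomially in $|y_j|$. This gives Assumption \ref{as:1}(i).

We have $Ey_j=m_j$, $\partial m_j/\partial\beta=Q(m_j)\x_j$ and
\begin{equation}
\Var(y_j)=Q(m_j)\Bigl\{\frac1{n_j}+\frac{1+v_2/n_j}{\nu-v_2}\Bigr\},\qquad 1+v_2/n_j\ge\frac12.
\label{var}
\end{equation}
In the direction $u=(u_\beta,u_\nu)$, the derivative of $Ey_j$ is $Q(m_j)\x_j^tu_\beta$. The derivative of $Ey_j^2$ is
$$
O(1)\,\x_j^tu_\beta-Q(m_j)(1+v_2/n_j)(\nu-v_2)^{-2}u_\nu.
$$
By the information inequality, the square of each derivative is at most $Cu^tI_ju$. Hence $u^tI_ju\ge c\{(\x_j^tu_\beta)^2+u_\nu^2\}$ for some $c>0$, which gives (ii).

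For (iii), let $\widehat\beta$ maximize the concave function $\sum_{j=2}^N\{y_j\x_j^t\beta-\psi(\x_j^t\beta)\}$. Near the true value, its Hessian has eigenvalues at most $-cN$. Its gradient at the true value obeys (\ref{dev}). Thus $|\widehat\beta-\beta|\le C\varepsilon N^{-1/2}\log N$ with probability $1-O(N^{-k})$. Define $\widehat\nu$ by equating $\sum_j(y_j-\widehat m_j)^2$ to the sum of the variances (\ref{var}) evaluated at $\widehat\beta$. This equation is linear in $1/(\nu-v_2)$, with a slope of order $N$. By (\ref{dev}) and the bound on $\widehat\beta$, its two sides differ by at most $C\varepsilon\sqrt N\log N$ at the true $\nu$, with probability $1-O(N^{-k})$. Taking $\varepsilon$ small gives (iii). The estimators may be set to a fixed value when they do not exist.

The smoothness and growth of $\mu$ and $T$ follow from their formulas. Finally,
$$
r=\lambda Q'(\mu)\frac{\partial\mu}{\partial\eta}-\lambda^2Q(\mu)(0,\ldots,0,1)^t,\qquad\frac{\partial\mu}{\partial\beta}=\nu hQ(m_1)\x_1\ne0.
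$$
In the Fay-Herriot model, $r$ is nonzero and free of $y$. In the Poisson-gamma model, the same is true of its $\beta$-component. In the binomial-beta model, the $\beta$-component vanishes only when $Q'(\mu)=0$, and then the $\nu$-component is nonzero. Since that model has finite support, $|r|$ is bounded away from zero in all three cases.
\hfill$\Box$

\end{document}
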